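\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\nk{\{0,1\}^n_k}
\def\D{D^{n,m}_k}
\def\one{{\bf 1}}

\begin{document}
\title{\bf Approximate Realization of Hypergraph Degree Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recognizing degree sequences of $k$-hypergraphs is NP-hard, while membership in their convex hull is decidable in polynomial time. We ask how far an integer point of the convex hull can be from a degree sequence. We show that the distance in the maximum norm is bounded by an absolute constant, independent of $k$, where discrepancy theory gives $O(\sqrt k)$. Moreover, one can find in polynomial time a hypergraph in which all but a bounded number of the degrees are off by at most one, and the total error is $O(\min\{n^{5/6},k\log n\})$. This yields an additive approximation for concave optimization over degree sequences. We also show that every integer point can be realized exactly if each edge may be used twice.
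\end{abstract}

\section{Introduction}

A {\em $k$-hypergraph} on $[n]=\{1,\dots,n\}$ is a subset $H$ of the set $\nk$ of {\em edges}, that is, of $0$-$1$ vectors with exactly $k$ ones. Its {\em degree sequence} is the sum $\sum H$ of its edges. For $1\le k<n$ and $1\le m\le\binom nk$, the {\em degree sequence polytope} is
$$\D\ :=\ {\rm conv}\Big\{\sum H\ :\ H\subseteq\nk\,,\ |H|=m\Big\}\ .$$

Deza, Levin, Meesum and Onn \cite{DLMO} introduced this polytope and proved two contrasting results. Deciding if a vector is a degree sequence is NP-complete for every fixed $k\geq3$. Deciding if it lies in $\D$ takes time polynomial in $n,k,m$. For graphs, every integer point of the polytope is a degree sequence by the Erd\H{o}s-Gallai theorem \cite{EG}, but Liu \cite{Liu} showed that this fails for every $k\geq3$. In this article we measure the gap between the two problems.

\vskip.2cm\noindent{\bf Approximate Realization.}
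Given an integer point $d\in\D$, how close to $d$ is the nearest degree sequence, and can a hypergraph with degrees close to $d$ be found efficiently?

\vskip.2cm
We have not found this question in the literature, but discrepancy theory gives bounds for it, at least if the number of edges need not be exactly $m$. The theorem of Beck and Fiala \cite{BF} gives an error less than $k$ in each degree, and the refinement of their argument in \cite{AHMV} gives $k-2$ for $k\geq3$. The recent proof of the Koml\'os conjecture \cite{GFL}, together with \cite{LSV}, gives $O(\sqrt k)$. These bounds apply to subhypergraphs of any host hypergraph, and in that generality $\sqrt k$ is best possible, see \cite[Theorem 1.4]{AHMV}. The total error they allow is linear in $n$ even for $k=3$.

Our main result, proved in Section 4, is that the error in a degree need not grow with $k$ at all. Throughout, polynomial time means time polynomial in $n,k,m$ and the length of the rational input, and all constants hidden in $O(\cdot)$ are absolute.

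\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n,k,m$ and every integer $d\in\D$, one can find in polynomial time a $k$-hypergraph with $m$ edges whose degree sequence $h$ satisfies
\begin{equation}\label{bounds}
\sum_{i=1}^n\max\{|h_i-d_i|-1,0\}\ \le\ C\ ,\qquad
\sum_{i=1}^n|h_i-d_i|\ \le\ C\min\{n^{5/6},k\log n\}\ .
\end{equation}
\end{theorem}

By Liu's examples an error of one cannot be avoided. The theorem says that whatever is needed beyond one is bounded even when summed over all vertices. Our constant is large, and we do not know if the first sum can always be made zero. For fixed $k$, all but $O(\log n)$ degrees are met exactly.

The main step, carried out in Sections 2 and 3, concerns prefix sums. For $y\in\R^n$ and $0\le t\le n$ put $y[t]:=y_1+\cdots+y_t$ and $\ell(t):=\min\{t,n-t\}$.

\begin{theorem}\label{prefix}
There is an absolute constant $c$ such that, for every rational $d\in\D$, one can find in polynomial time a $k$-hypergraph with $m$ edges whose degree sequence $h$ satisfies
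$$h[t]\ \geq\ d[t]-c\min\{\ell(t)^{5/6},k\log n\}\ ,\qquad t=0,\dots,n\ .$$
\end{theorem}

Rounding while controlling prefix sums goes back to the bin packing algorithm of Karmarkar and Karp \cite{KK}, see also \cite{EPR}, and their grouping idea accounts for the term $k\log n$. We also use partial coloring \cite{Beck,LM}. The new ingredient, which removes the dependence on $k$, is as follows. We choose a fractional solution whose fractional edges lie on a hyperplane. Every edge below the hyperplane can then be added and every edge above it can be removed. Using such additions and removals in pairs, we trade each fractional edge for a point close to one fixed line, and round these points instead of the edges.

For hypergraphs with edges of all sizes, Bach, Eisenbrand and Pinchasi \cite{BEP} showed that integer points at distance more than $\sqrt n(n+1)^2$ from the boundary of the corresponding polytope are degree sequences. Theorem \ref{prefix} gives a statement of this type with an absolute constant.

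\begin{corollary}\label{deep}
There is an absolute constant $C'$ such that, if $d\in\Z^n$ and $d+v\in\D$ for all $v\in\Z^n$ with $\sum v_i=0$ and $\|v\|_\infty\le C'$, then $d$ is a degree sequence, realizable in polynomial time.
\end{corollary}

Maximizing a sum of concave functions of the degrees is NP-hard for $k=3$ \cite{DLMO}. In Section 5 we approximate it with an error that does not depend on $m$.

\begin{theorem}\label{concave}
Given concave $f_1,\dots,f_n:\{0,\dots,m\}\to\mathbb{Q}$ with $|f_i(j)-f_i(j-1)|\le1$ for all $i,j$, one can find in polynomial time a $k$-hypergraph with $m$ edges whose degree sequence $h$ maximizes $\sum_i f_i(h_i)$ up to an additive error $O(\min\{n^{5/6},k\log n\})$.
\end{theorem}

Finally, in Section 6, we keep the degrees exact and allow repeated edges. With unlimited repetition, realization is easy \cite{DLMO}. We show that two copies of an edge suffice.

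\begin{theorem}\label{twice}
For every integer $d\in\D$ one can find in polynomial time a $k$-multihypergraph with degree sequence $d$ in which no edge appears more than twice.
\end{theorem}

\section{Threshold solutions}

Let $\Delta:=\{y\in[0,1]^n:y[n]=k\}$ be the convex hull of all edges, and let $\one_i$ be the $i$th unit vector. For $w\in\R^n$ and $y\in\Delta$, summation by parts gives
\begin{equation}\label{abel}
wy\ =\ kw_n+\sum_{t=1}^{n-1}(w_t-w_{t+1})\,y[t]\ .
\end{equation}
A {\em fractional hypergraph} is a map $x:\nk\to[0,1]$ with $\sum_e x_e=m$, stored by listing its support. Its degree sequence is $\deg x:=\sum_e x_ee$. An edge $e$ is {\em fractional} if $0<x_e<1$.

\begin{lemma}\label{lp}
Given rational $d\in\D$, one can find in polynomial time numbers $w_1>\cdots>w_n$ and $\theta$, and a fractional hypergraph $x$ with at most $n$ fractional edges, such that $(\deg x)[t]\geq d[t]$ for all $t$ and
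\begin{equation}\label{threshold}
x_e=1\ \mbox{ whenever } we>\theta\ ,\qquad x_e=0\ \mbox{ whenever } we<\theta\ .
\end{equation}
\end{lemma}

\begin{proof}
Consider the linear program with a variable $\mu_G\geq0$ for each $k$-hypergraph $G$ with $m$ edges,
$$\max\Big\{\sum_G\mu_G\sum_{t=1}^{n-1}\big(\textstyle\sum G\big)[t]\ :\ \displaystyle\sum_G\mu_G=1\,,\ \ \sum_G\mu_G\big(\textstyle\sum G\big)[t]\geq d[t]\,,\ \ 0<t<n\Big\}\ .$$
It is feasible since $d\in\D$. Its dual has variables $\zeta\in\R$ and $\pi_1,\dots,\pi_{n-1}\geq0$, and a constraint $w\sum G\le\zeta$ for each $G$, where $w_i:=\sum_{t=i}^{n-1}(1+\pi_t)$. Separation for the dual amounts to finding $m$ edges of largest weight $we$. This can be done in time polynomial in $n,k,m$ by Lawler's method \cite{Law}, see \cite[Section 3]{DLMO}. So the ellipsoid method \cite{GLS} finds an optimal dual solution and an optimal $\mu$ with support of polynomial size.

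The optimal $w$ is strictly decreasing. By complementary slackness, each $G$ with $\mu_G>0$ consists of $m$ edges of largest weight. Hence $x_e:=\sum_{G\ni e}\mu_G$ satisfies \eqref{threshold}, with $\theta$ the $m$th largest weight of an edge. While the fractional edges are linearly dependent, move $x$ along a dependence until one more value becomes $0$ or $1$. This preserves \eqref{threshold} and $\deg x$, and hence also $\sum_e x_e$. At the end there are at most $n$ fractional edges.
\end{proof}

Fix $w$ and $\theta$ until the end of Section 3, and call a fractional hypergraph {\em admissible} if it satisfies \eqref{threshold}. Its fractional edges then satisfy $we=\theta$.

Let $U$ and $L$ be the edges supported on the first $k$ and on the last $k$ vertices. For $y\in\Delta$ we have $\|y-L\|_1=2y[n-k]$ and $\|y-U\|_1=2(k-y[k])$. Define the {\em room} of $y$ by
$$\rho(y)\ :=\ \min\{y[n-k],\ k-y[k]\}\ .$$
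This function is concave, and $0\le\rho\le\min\{k,n-k\}$ on $\Delta$. For integers $T\geq0$ and $K\geq1$, call $y\in\Delta$ {\em $(T,K)$-flexible} if $wy=\theta$, $\rho(y)\geq2T+K$, and $y[t]$ is an integer whenever $\ell(t)\le T$. Such a point has many edges near it on both sides of the hyperplane.

\begin{lemma}\label{many}
Let $y$ be $(T,K)$-flexible. Then one can list $K^2$ edges $g$ with $wg<\theta$ and $K^2$ edges $g$ with $wg>\theta$, all satisfying $|g[t]-y[t]|\le2$ for every $t$, and $g[t]=y[t]$ whenever $\ell(t)\le T$.
\end{lemma}

\begin{proof}
The equations $f[t]=\lfloor y[t]\rfloor$ define an edge $f$, and $wf\le\theta$ by \eqref{abel}. Since $f[n-k]\geq2T+K$, the edge $f$ has at least $2T+K$ ones in its first $n-k$ coordinates, and as many zeros in its last $k$. So there are at least $K^2$ pairs $(i,j)$ with $T<i\le n-k<j\le n-T$, $f_i=1$ and $f_j=0$. For each pair, $g:=f-\one_i+\one_j$ has $wg<wf$. Its prefix sums differ from those of $f$ only for $i\le t<j$, where the difference is one and $\ell(t)>T$.

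For the other side put $f[t]=\lceil y[t]\rceil$. Then $wf\geq\theta$, and $f$ has at least $2T+K$ zeros in its first $k$ coordinates and as many ones after them. Now move a one to the left in the same way.
\end{proof}

\section{Rounding the fractional edges}

We need a weak form of partial coloring. Stronger forms are known \cite{LM}, and the potential argument below is of a standard kind, see \cite{BLV}. We include it since it is short and deterministic.

\begin{lemma}\label{partial}
Let $x\in(0,1)^N$, let $W\subseteq\R^N$ be a subspace of codimension at most $N/4$, and let $A\in[-1,1]^{R\times N}$ with $R\geq1$, all rational. Then one can find in polynomial time $z\in W$ such that $x+z$ lies in $[0,1]^N$ and has at most $N/2$ fractional coordinates, and $\|Az\|_\infty\le\tau:=\lceil8\sqrt R\,\rceil$.
\end{lemma}

\begin{proof}
Let $P:=\{z\in W:x+z\in[0,1]^N,\ \|Az\|_\infty\le\tau\}$ and $\Phi(z):=\|Az\|_2^2-8R\|z\|_2^2$. Starting from $z=0$ we maintain $z\in P$ and $\Phi(z)\le0$. Then $\|Az\|_2^2\le8RN$, so at most $N/8$ rows $a$ of $A$ are {\em tight}, meaning $|az|=\tau$.

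Suppose $x+z$ has more than $N/2$ fractional coordinates. Let $V$ be the space of all $v\in W$ which vanish on the other coordinates and are orthogonal to the tight rows. Then $\dim V>N/8$. The sum of $\|Av\|_2^2/\|v\|_2^2$ over an orthogonal basis of $V$ is at most $\sum A_{ij}^2\le RN$, so some basis vector $v$ has $\Phi(v)\le0$. Thus $\Phi$ is concave on the segment $P\cap(z+\R v)$, and at one of its endpoints it is at most $\Phi(z)$. Move $z$ to that endpoint. A new coordinate becomes integer or a new row becomes tight, and $\dim V$ drops. So there are at most $N$ steps. Each $v$ depends only on the sets of integer coordinates and tight rows, so the numbers keep polynomial length.
\end{proof}

The next lemma describes one round of the algorithm. Let $N_0$ be a sufficiently large absolute constant. Put $T_N:=\lceil N^{5/4}\rceil$ for $N\geq N_0$ and $T_N:=0$ for $N<N_0$, and put
$$\beta_N(t)\ :=\ \min\{\ell(t)N^{-1/4},\ N^{5/4},\ k\}\ .$$

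\begin{lemma}\label{round}
Let $x$ be admissible with $N\geq1$ fractional edges. Then one can find in polynomial time an admissible $x'$ with at most $N/2$ fractional edges, and a list of at most $2N$ pairs $(p,q)$ of $(T_N,2N)$-flexible points, such that
$$\xi\ :=\ \deg x'-\deg x+\sum_{(p,q)}(p-q)$$
satisfies $|\xi[t]|=O(\beta_N(t))$ for all $t$.
\end{lemma}

\begin{proof}
Let $F$ be the set of fractional edges and let $T:=T_N$. We will take $x'=x+z$ with $z\in[-1,1]^F$ and $\sum z_e=0$. Note that $\xi[0]=\xi[n]=0$.

\medskip\noindent{\em The case $N<N_0$.}
Here $\beta_N(t)\geq N_0^{-1/4}$ for $0<t<n$, so it suffices to get $\|\xi\|_1=O(1)$. The number $r:=\sum_{e\in F}x_e$ is an integer. Let $x'$ be $1$ on any $r$ edges of $F$ and $0$ on the rest of $F$, and put $q:=\frac1N\sum_{e\in F}e$.

If $\rho(q)<4N$ then $\sum_{e\in F}\|e-M\|_1=2N\rho(q)<8N^2$ for some $M\in\{L,U\}$. With the empty list we get $\xi=\sum z_e(e-M)$, and so $\|\xi\|_1<8N_0^2$.

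If $\rho(q)\geq4N$ then put $p:=\sum_{e\in F}\frac{2-z_e}{2N}e$. This is the midpoint of $q$ and the convex combination $\sum_{e\in F}\frac{1-z_e}{N}e$, so $wp=\theta$ and $\rho(p)\geq2N$. Thus $p$ and $q$ are $(0,2N)$-flexible, and $2N$ copies of $(p,q)$ give $\xi=0$.

\medskip\noindent From now on $N\geq N_0$, so $T\geq N$. We proceed in three steps.

\medskip\noindent{\em Step 1: replacing each $e\in F$ by a point $\hat e$ near the segment $[L,U]$.}
If $\rho(e)<8T$, put $\hat e:=e$. Put $\lambda_e:=0$ if $\|e-L\|_1=2\rho(e)$, and $\lambda_e:=1$ otherwise.

If $\rho(e)\geq8T$ then $k,n-k\geq8T$. Let $L_e$ and $U_e$ be the edges which agree with $e$ in the first $T$ and last $T$ coordinates, and have their other ones as far to the right, respectively to the left, as possible. If $e$ has $a$ ones in its first $T$ coordinates and $b$ in its last $T$, then $L_e[n-k]=\max\{a,T-b\}\le T$. So $\|L_e-L\|_1\le2T$, and symmetrically $\|U_e-U\|_1\le2T$. By \eqref{abel} we have $wL_e\le we=\theta\le wU_e$. Choose $\lambda_e\in[0,1]$ so that $\hat e:=(1-\lambda_e)L_e+\lambda_eU_e$ satisfies $w\hat e=\theta$.

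In both cases $s_e:=\hat e-(1-\lambda_e)L-\lambda_eU$ is a difference of two points of $\Delta$, and
$$\|s_e\|_\infty\le1\ ,\qquad\|s_e\|_1\le S:=\min\{16T,2k\}\ .$$

\medskip\noindent{\em Step 2: choosing $z$.}
For $z\in[-1,1]^F$ write $\eta:=\sum_{e\in F}z_es_e$. We find $z$ with $|\eta[t]|=O(\beta_N(t))$.

Put $\nu_i:=\sum_{e\in F}|(s_e)_i|$, so that $|\eta_i|\le\nu_i\le N$ and $\nu[n]\le NS$. Let $\Lambda$ be the set of $t\geq1$ with $\lfloor\nu[t]/(8S)\rfloor>\lfloor\nu[t-1]/(8S)\rfloor$. Then $|\Lambda|\le N/8$, and for every $t$ the largest $t'\le t$ in $\Lambda\cup\{0\}$ has $\nu[t]-\nu[t']<8S$.

Let $I:=\{t:1\le\ell(t)\le N^{3/2}\}$. For $0<\delta\le1$ let $\Gamma(\delta)$ consist of all $t\in I$ for which $\ell(t)=\lceil(1+\delta)^j\rceil$ for some integer $j\geq0$. Then $|\Gamma(\delta)|=O(\delta^{-1}\log N)$, and every $t\in I$ is within distance $\delta\ell(t)$ of a point of $\Gamma(\delta)$. We use a coarse grid with $\delta_1:=1/\lceil N^{9/10}\rceil$ and a fine grid with $\delta_2:=1/T$.

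Let $W\subseteq\R^F$ be defined by the equations
\begin{equation}\label{space}
\sum_{e\in F}z_e=0\ ,\qquad\sum_{e\in F}\lambda_ez_e=0\ ,\qquad\sum_{e\in F}z_es_e[t]=0\quad\mbox{for } t\in\Lambda\cup\Gamma(\delta_1)\ .
\end{equation}
Their number is at most $2+N/8+O(N^{9/10}\log N)$, which is at most $N/4$ if $N_0$ is large enough. For each $t\in\Gamma(\delta_2)$ pick $t'\in\Gamma(\delta_1)$ with $|t-t'|\le\delta_1\ell(t)$, and let $A$ have the row
$$\left(\frac{s_e[t]-s_e[t']}{\delta_1\ell(t)}\right)_{e\in F}\ \in\ [-1,1]^F\ .$$
There are $R=O(N^{5/4}\log N)$ rows. Let $z$ be given by Lemma \ref{partial}. Then $x':=x+z$ is admissible and has at most $N/2$ fractional edges.

Since $\eta[t']=0$ on $\Lambda\cup\{0\}$, we have $|\eta[t]|\le8S=O(\min\{N^{5/4},k\})$ for all $t$. This is the required bound when $\ell(t)>N^{3/2}$. It remains to show that $|\eta[t]|=O(\ell(t)N^{-1/4})$ on $I$. For $t\in\Gamma(\delta_2)$, the row of $t$ and the equation $\eta[t']=0$ give
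$$|\eta[t]|\ \le\ \delta_1\ell(t)\lceil8\sqrt R\,\rceil\ =\ O\big(\ell(t)N^{-11/40}\sqrt{\log N}\big)\ =\ O\big(\ell(t)N^{-1/4}\big)\ .$$
For any $t\in I$ take $t''\in\Gamma(\delta_2)$ with $|t-t''|\le\ell(t)/T$. Then $\ell(t'')\le2\ell(t)$ and $|\eta[t]-\eta[t'']|\le N\ell(t)/T\le\ell(t)N^{-1/4}$, so the bound holds at $t$ as well.

\medskip\noindent{\em Step 3: the pairs.}
For each $e\in F$ with $\rho(e)\geq8T$ put $\tilde e:=e+\frac12|z_e|(\hat e-e)$. This point satisfies $w\tilde e=\theta$ and agrees with $e$ in the first $T$ and last $T$ coordinates. By concavity, $\rho(\tilde e)\geq\frac12\rho(e)\geq4T\geq2T+2N$. So $e$ and $\tilde e$ are $(T,2N)$-flexible. List two copies of $(\tilde e,e)$ if $z_e\geq0$, and two copies of $(e,\tilde e)$ otherwise. They contribute $z_e(\hat e-e)$ to $\xi$. The other edges of $F$ have $\hat e=e$. So the first two equations of \eqref{space} give
$$\xi\ =\ \sum_{e\in F}z_e\hat e\ =\ \eta+\Big(\sum_{e\in F}z_e\Big)L+\Big(\sum_{e\in F}\lambda_ez_e\Big)(U-L)\ =\ \eta\ ,$$
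and Step 2 completes the proof.
\end{proof}

We now combine the rounds and turn the pairs into edges.

\vskip.2cm\noindent{\bf Theorem \ref{prefix}\ }
There is an absolute constant $c$ such that, for every rational $d\in\D$, one can find in polynomial time a $k$-hypergraph with $m$ edges whose degree sequence $h$ satisfies $h[t]\geq d[t]-c\min\{\ell(t)^{5/6},k\log n\}$ for all $t$.

\begin{proof}
Take $x$ from Lemma \ref{lp} and apply Lemma \ref{round} until no fractional edge is left. Let $N_1,N_2,\dots$ be the numbers of fractional edges at the start of the rounds, so $N_1\le n$ and $N_{j+1}\le N_j/2$. We end with a hypergraph $G$ with $m$ edges which, being admissible, contains every edge with $we>\theta$ and no edge with $we<\theta$.

Go through the listed pairs, from the last round back to the first. For each pair $(p,q)$ use Lemma \ref{many} to choose an edge $g_p$ near $p$ with $wg_p<\theta$ and an edge $g_q$ near $q$ with $wg_q>\theta$, both different from all edges chosen before. This is possible, since rounds $j,j+1,\dots$ list fewer than $4N_j$ pairs in total, while each choice in round $j$ has $4N_j^2$ candidates. Add all the $g_p$ to $G$ and remove all the $g_q$. The result is a hypergraph $H$ with $m$ edges. Let $h:=\sum H$.

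Replacing the points of round $j$ by their edges changes $\sum(p-q)[t]$ by at most $8N_j$. It causes no change unless $\ell(t)>T_{N_j}$ and the round lists some pair. We claim that the change is $O(\beta_{N_j}(t))$. This is clear if $N_j<N_0$. Otherwise $\ell(t)>N_j^{5/4}$, and $k\geq2N_j$ because a flexible point exists, so $N_j\le\beta_{N_j}(t)$. Adding the errors $\xi$ of all rounds, we get
$$\big|h[t]-(\deg x)[t]\big|\ =\ O\Big(\sum_j\beta_{N_j}(t)\Big)\ .$$
There are $O(\log n)$ rounds, so the sum is $O(k\log n)$. Also, with $\ell:=\ell(t)$,
$$\sum_j\beta_{N_j}(t)\ \le\ \sum_{N_j\le\ell^{2/3}}N_j^{5/4}+\sum_{N_j>\ell^{2/3}}\ell N_j^{-1/4}\ =\ O(\ell^{5/6})\ ,$$
as both sums are bounded by geometric series. Since $(\deg x)[t]\geq d[t]$, the theorem follows.
\end{proof}

\section{From prefix sums to degrees}

It is well known that a unit of degree can be moved from a vertex to any vertex of smaller degree, see for instance \cite[Observation 2]{BEP}. We use such moves to spread the error.

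\begin{lemma}\label{transfer}
Let $d\in\Z^n$ be nonincreasing with $d[n]=km$, and let $\sigma:\{0,\dots,n\}\to\Z$ be concave. Suppose we are given a $k$-hypergraph with $m$ edges whose degree sequence $h$ satisfies
\begin{equation}\label{dominate}
h[t]\ \geq\ d[t]-\sigma(t)\ ,\qquad t=0,\dots,n\ .
\end{equation}
Then one can find in polynomial time such a hypergraph for which, in addition, $h-d$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $H$ be the hypergraph, put $\epsilon:=h-d$, and suppose $\epsilon_i>\epsilon_{i+1}$. Then $h_i>h_{i+1}$, so more edges of $H$ contain $i$ without $i+1$ than $i+1$ without $i$. Hence some $e\in H$ of the first kind has $e':=e-\one_i+\one_{i+1}\notin H$. Replacing $e$ by $e'$ lowers $h[i]$ by one and changes no other prefix sum.

Before the replacement, the nonnegative integer function $\phi(t):=\epsilon[t]+\sigma(t)$ satisfies
$$2\phi(i)-\phi(i-1)-\phi(i+1)\ \geq\ \epsilon_i-\epsilon_{i+1}\ >\ 0\ .$$
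So $\phi(i)\geq1$, and \eqref{dominate} is preserved. Since $\sum_th[t]$ decreases, the process stops within $nkm$ steps.
\end{proof}

Take $c$ from Theorem \ref{prefix} and fix an integer $c_1$ with $c\ell^{5/6}\le\ell+c_1$ for all $\ell\geq0$. In this section and the next put
$$B:=\big\lceil c\min\{n^{5/6},k\log n\}\big\rceil\ ,\qquad\sigma(t):=\min\{(c_1+1)\ell(t),\ \ell(t)+c_1,\ B\}\ .$$
The function $\sigma$ is concave and integer valued, vanishes at $0$ and $n$, and is at least the error term of Theorem \ref{prefix}.

\vskip.2cm\noindent{\bf Theorem \ref{main}\ }
There is an absolute constant $C$ such that, for all $n,k,m$ and every integer $d\in\D$, one can find in polynomial time a $k$-hypergraph with $m$ edges whose degree sequence $h$ satisfies \eqref{bounds}.

\begin{proof}
Relabel the vertices so that $d$ is nonincreasing. Theorem \ref{prefix} gives a hypergraph satisfying \eqref{dominate}, and this is our only use of $d\in\D$. By Lemma \ref{transfer} we may assume that $\epsilon:=h-d$ is nondecreasing. Say its first $a$ entries are negative, its last $b$ entries are positive, and the others are zero. Since $\epsilon[n]=0$, we have $\frac12\|\epsilon\|_1=-\epsilon[a]=-\epsilon[n-b]$. So \eqref{dominate} gives
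$$\tfrac12\|\epsilon\|_1\ \le\ \min\{\sigma(a),\sigma(n-b)\}\ \le\ \min\{a+c_1,\ b+c_1,\ B\}\ .$$
Therefore $\sum_i\max\{|\epsilon_i|-1,0\}=\|\epsilon\|_1-a-b\le2c_1$ and $\|\epsilon\|_1\le2B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{deep}]
Let $C':=c_1+1$ and assume $d$ is nonincreasing. The vector $v$ defined by $v[t]=\sigma(t)$ has sum zero and $\|v\|_\infty\le C'$. Theorem \ref{prefix} applied to $d+v$ gives $h[t]\geq d[t]$ for all $t$. By Lemma \ref{transfer} with the zero function, we may also assume that $h-d$ is nondecreasing. Its first entry is nonnegative and its sum is zero, so $h=d$.
\end{proof}

\section{Concave functions}

The maximum of a concave function over $\D$ need not be attained at an integer point, and rounding a maximizer may leave the polytope. However, \eqref{dominate} survives the rounding.

\vskip.2cm\noindent{\bf Theorem \ref{concave}\ }
Given concave $f_1,\dots,f_n:\{0,\dots,m\}\to\mathbb{Q}$ with $|f_i(j)-f_i(j-1)|\le1$ for all $i,j$, one can find in polynomial time a $k$-hypergraph with $m$ edges whose degree sequence $h$ maximizes $\sum_i f_i(h_i)$ up to an additive error $O(\min\{n^{5/6},k\log n\})$.

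\begin{proof}
Extend each $f_i$ linearly between consecutive integers and put $f(y):=\sum_if_i(y_i)$. As linear optimization over $\D$ takes polynomial time, the ellipsoid method \cite{GLS} finds a rational maximizer $y$ of $f$ over $\D$. Relabel the vertices so that $y$ is nonincreasing. The system
$$\lfloor y_i\rfloor\le d_i\le\lceil y_i\rceil\ \ (1\le i\le n)\ ,\qquad d[t]\le\lceil y[t]\rceil\ \ (0<t<n)\ ,\qquad d[n]=km$$
is satisfied by $y$ and has an interval matrix, which is totally unimodular. The function $f$ is affine on its solution set. So we can find an integer solution $d$ with $f(d)\geq f(y)$.

Apply Theorem \ref{prefix} to $y$, and permute the vertices of the resulting hypergraph so that its degree sequence $h$ is nonincreasing. This lowers no prefix sum. So $\Psi(t):=h[t]+\sigma(t)$ is concave, integer valued and at least $y[t]$, and hence at least $d[t]$.

Split $[n]$ into maximal intervals on which $\lfloor y_i\rfloor$ is constant, and let $\bar d$ be obtained by sorting $d$ in nonincreasing order within each interval. Then $\bar d$ is nonincreasing, and $\bar d[t]=d[t]\le\Psi(t)$ at the interval boundaries. Suppose $\Psi(t)<\bar d[t]$ inside an interval with $\lfloor y_i\rfloor=a$. Then this interval contains indices $i\le t<j$ with
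$$\Psi(i)-\Psi(i-1)\ \le\ \bar d_i-1\ \le\ a\ ,\qquad\Psi(j)-\Psi(j-1)\ \geq\ \bar d_j+1\ \geq\ a+1\ ,$$
contradicting concavity. So \eqref{dominate} holds for $\bar d$, and the proof of Theorem \ref{main} gives a degree sequence within $\ell_1$-distance $2B$ of $\bar d$. Undoing the sorting, we get a hypergraph whose degree sequence $h'$ has $\|h'-d\|_1\le2B$. Hence $f(h')\geq f(y)-2B$.
\end{proof}

The rounding in this proof applies to any rational $y\in\D$ and also gives $\|h'-y\|_\infty=O(1)$. So every point of $\D$, integer or not, is within an absolute constant of a degree sequence in the maximum norm.

\section{Repeated edges}

Here we identify edges with their supports when convenient. The main point is that the fractional part of a basic solution is itself a degree sequence.

\begin{lemma}\label{distinct}
Let $e^1,\dots,e^N$ be linearly independent edges and let $0<x_1,\dots,x_N<1$. If $b:=\sum x_je^j$ and $r:=\sum x_j$ are integer, then one can find in polynomial time $r$ distinct edges with sum $b$.
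\end{lemma}

\begin{proof}
We have $0\le b_i\le r$ and $\sum b_i=kr$. List each vertex $i$ exactly $b_i$ times in succession and deal the list cyclically to $r$ edges. This gives an $n\times r$ matrix $A$ whose columns $A^j$ are edges with sum $b$.

A {\em swap} exchanges a vertex $i\in A^j\setminus A^{j'}$ with a vertex $i'\in A^{j'}\setminus A^j$. It adds $uv^T$ to $A$, where $u=\one_{i'}-\one_i$ and $v=\one_j-\one_{j'}$. If some $\psi\in\ker A$ has $\psi_j\neq\psi_{j'}$, then $(A+uv^T)\psi$ is a nonzero multiple of $u$, and so the new column space is the old one plus $\R u$. Call $A$ {\em stable} if no swap increases its rank. Put vertices $i,i'$ in the same {\em class} if $\one_i-\one_{i'}$ lies in the column space.

Suppose $A$ is stable and has a repeated column $g$. We claim the following.
\begin{enumerate}
\item Each column $A^j\neq g$ differs from $g$ within a single class.
\item At least two classes arise in this way.
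\item The rank of $A$ is one plus the number of columns different from $g$.
\end{enumerate}
For the first claim, two copies of $g$ give a kernel vector which is $1$ at one copy and $0$ at $j$. So by stability every $i\in g\setminus A^j$ is in the class of every $i'\in A^j\setminus g$.

For the second, suppose all vertices with $0<b_i<r$ lie in one class. Each $e^j-g$ is supported on these vertices and has sum zero. So the column space contains $e^1,\dots,e^N$, which is impossible as $N>r$.

For the third, let $\psi\in\ker A$. If $A^j$ and $A^{j'}$ differ from $g$ in distinct classes, then any $i\in A^j\setminus g$ and $i'\in A^{j'}\setminus g$ can be swapped, and stability forces $\psi_j=\psi_{j'}$. By the second claim, $\psi$ therefore takes one value $\alpha$ on all columns different from $g$. All columns have sum $k$, so $\sum\psi_j=0$ and $0=A\psi=\alpha\sum_j(A^j-g)=\alpha(b-rg)$. Since $b\neq rg$ we get $\alpha=0$, and the claim follows.

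Next, at most one of the $e^j$ equals $g$, so $\sum_j|A^j\setminus g|=\sum_jx_j|e^j\setminus g|>r-1$. At most $r-2$ columns differ from $g$, so one of them has $|A^j\setminus g|\geq2$. Perform a swap between it and a copy of $g$. The new matrix $A'$ has the same column space and classes as $A$. It has one more column different from $g$, and the first two claims still hold for $A'$ and $g$.

Suppose $A'$ is stable and has a repeated column $g'$. If $g'=g$, the third claim makes its rank larger than that of $A$. If $g'\neq g$, then a column which differs from $g$ in another class than $g'$ does will differ from $g'$ in two classes, against the first claim. Both are impossible. So from any matrix with a repeated column, at most two swaps either increase the rank or make the columns distinct. As the rank is at most $r$, the lemma follows.
\end{proof}

\noindent{\bf Theorem \ref{twice}\ }
For every integer $d\in\D$ one can find in polynomial time a $k$-multihypergraph with degree sequence $d$ in which no edge appears more than twice.

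\begin{proof}
As in Lemma \ref{lp}, with equalities in place of the prefix inequalities, find a fractional hypergraph $x$ with $\deg x=d$ whose fractional edges are linearly independent. Let $G:=\{e:x_e=1\}$. By Lemma \ref{distinct}, $d-\sum G=\sum G'$ for some hypergraph $G'$. Take the edges of $G$ and of $G'$ together.
\end{proof}

In the setting of bounded shifted combinatorial optimization \cite{DLMO}, each edge may be used up to $u$ times. The same proof, applied to the fractional parts of $x:\nk\to[0,u]$, shows that every integer point in the convex hull of the resulting degree sequences is realized with multiplicities at most $u+1$.

Two questions remain open. Is every integer point of $\D$ within distance one of a degree sequence in the maximum norm? And, for fixed $k$, can the total error $O(\log n)$ in Theorem \ref{main} be replaced by a constant?

\end{document}
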